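# Tensor Programs Match Polynomials of Sublinear Degree on Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Tensor Program uses its random $n\times n$ weight matrices only through a fixed number of matrix-vector products. The Master Theorem gives the joint coordinate distribution of its vectors as $n\to\infty$. We ask whether a far more expensive computation can produce any other distribution. For finitely many square matrices $W$ with iid Gaussian entries, and outputs $x$ with bounded coordinates, we show that nothing new appears below linear degree. Let $x$ be a clipped polynomial of degree $o(n)$ with bounded mean square, or, more generally, let it be stable under noise of relative variance $\gg 1/n$. Then the joint empirical distribution of $x$, $Wx$ and $W^\top x$ approaches, in probability, the closure of the set of Tensor Program limits. It follows that 1) such polynomials are asymptotically no better than Tensor Programs at maximizing coordinate averages built from these matrices and bounded Lipschitz nonlinearities, and 2) degree $o(n)$ is no better than large constant degree for these objectives. In contrast, degree $Cn$ approximates exhaustive search. The proof rests on a form of the Free Independence Principle that allows the activations to depend arbitrarily on the weights.

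## 1 Introduction

Yang [1] proved a Master Theorem for computations that interleave coordinatewise nonlinearities with multiplications by Gaussian matrices and their transposes. He also proposed these *Tensor Programs* as a model for the reasonable ways of computing vectors from random matrices. This paper tests that proposal against a much larger model of computation.

### 1.1 Which Distributions Can Be Computed?

Suppose we are given $W$ and may choose $x\in[-1,1]^n$. Many problems ask us to steer the empirical distribution of the triples $(x_\alpha,(Wx)_\alpha,(W^\top x)_\alpha)$, which we call the *profile* of $x$. Maximizing $x^\top Wx$ is the Sherrington–Kirkpatrick problem. Making the coordinates of $Wx$ exceed a margin is a perceptron problem. With several vectors and matrices, the profile records a forward pass through a deep network, so optimizing the input of a random network is another instance.

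A Tensor Program runs in time $O(n^2)$, and the Master Theorem says which profile it reaches. Exhaustive search takes exponential time and reaches every profile that exists. What can be reached in between?

### 1.2 Polynomials of Growing Degree

A standard way to pose this question is to let $x$ be a polynomial of degree $D$ in the entries of $W$ [2]. Degree about $\log n$ serves as a proxy for polynomial time, and degree $o(n)$ as a proxy for subexponential time.

Existing sharp thresholds for optimization mostly concern algorithms with a dimension-free Lipschitz constant [3, 4, 6]. Their proofs use the fact that inner products between outputs concentrate. Polynomials need not have this property. A polynomial can use a few statistics of $W$ to choose between unrelated procedures, and at growing degree these choices can be nested on many scales.

We show that this freedom does not help, for any objective in a broad class and any $D=o(n)$.

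**Summary of Our Contributions.** For square Gaussian matrices and bounded outputs:

1. We prove that every profile reached by a normalized polynomial of degree $o(n)$ is a limit of Tensor Program profiles (Theorem 2.4).
2. We deduce that the two classes have the same optimal value for every neural objective, as defined in Section 2 (Corollary 2.6).
3. We extend the Free Independence Principle to arbitrary activation patterns, including a bound at the spectral edge for random test vectors that are spread over many directions (Theorem 3.2).

## 2 Tensor Programs and Stable Algorithms

**Notation.** Fix $m,p\ge1$ and put $q=(2m+1)p$. A *Gaussian tuple* $W=(W^1,\dots,W^m)$ consists of $n\times n$ matrices with independent $\mathcal N(0,1/n)$ entries. The symbol $W_a$ ranges over these matrices and their transposes, and $W_{\bar a}=W_a^\top$. We write $\|W\|$ for the largest of their operator norms.

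For arrays $X,Y$ with $n$ rows, let $\langle X,Y\rangle=\frac1n\sum_\alpha X_\alpha\cdot Y_\alpha$, with norm $\|\cdot\|_n$. Let $K_n=[-1,1]^{n\times p}$, and let $\operatorname{clip}$ be the coordinatewise projection onto $[-1,1]$. Unless stated otherwise, constants $C$ depend only on $m$ and $p$.

A *program* starts from finitely many independent Gaussian matrices as above and finitely many independent standard Gaussian vectors, called *seeds*. Each line either multiplies an earlier vector by an initial matrix or its transpose, or applies a polynomially bounded Borel function coordinatewise to earlier vectors. The program does not depend on $n$.

**Fact 2.1 (Master Theorem and Free Independence Principle [1]).** Each vector $x$ of a program has an associated random variable $Z^x$. Coordinate averages of polynomially bounded functions of the vectors converge almost surely to the corresponding expectations. Seeds give independent standard Gaussians, nonlinearities act on the $Z$'s directly, and $Z^{Ax}=\hat Z^{Ax}+\dot Z^{Ax}$, where:

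- The $\hat Z^{Ax}$ are centered and jointly Gaussian, with $\mathbb E\hat Z^{Ax}\hat Z^{Ax'}=\mathbb EZ^xZ^{x'}$. They are independent of the seeds and across different $A$. Here $A$ and $A^\top$ count as different.
- If $A^\top y^i$ are the earlier products with $A^\top$, then $\dot Z^{Ax}=\sum_i(G^+b)_iZ^{y^i}$, where $G_{ij}=\mathbb EZ^{y^i}Z^{y^j}$ and $b_i=\mathbb E\hat Z^{A^\top y^i}Z^x$.

Moreover, the initial matrices are almost surely asymptotically free from each other and from the diagonal matrices formed from bounded vectors of the program.

**Definition 2.2 (Profile).** For $x\in K_n$, the profile $\mu(W,x)$ is the empirical distribution of the rows of
$$y(W,x)=\big(x,(W_ax)_a\big)\in\mathbb R^{n\times q}.$$

We compare profiles in the Wasserstein-1 distance $\mathsf d$. Let $\mathcal P$ be the set of laws on $\mathbb R^q$ whose first $p$ coordinates lie in $[-1,1]$ and whose second moment is at most $9q$. This set is compact, and it contains $\mu(W,x)$ whenever $\|W\|\le3$.

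Let $\mathcal T\subseteq\mathcal P$ be the closure of the set of limits of $\mu(W,x)$, where $x\in K_n$ is computed by a program. Besides $W$, the program may use seeds and further independent matrices.

For $\tau\ge0$, write
$$W^{(\tau)}=e^{-\tau}W+\sqrt{1-e^{-2\tau}}\;\Xi,$$
where $\Xi$ is an independent Gaussian tuple. These transitions form a reversible Markov semigroup.

**Definition 2.3 (Stable algorithm).** An *algorithm* is a sequence of Borel maps $F=F_n(W,\omega)\in K_n$, where the internal randomness $\omega$ is independent of $W$. It is *stable* if there are $\tau_n$ with $n\tau_n\to\infty$ and
$$\mathbb E\,\|F(W,\omega)-F(W^{(\tau_n)},\omega)\|_n^2\to0. \tag{1}$$

No symmetry, concentration or bound on running time is assumed. If $F^{[k]}$ is the Hermite component of degree $k$ in $W$, the left side of (1) equals
$$2\sum_k(1-e^{-k\tau_n})\,\mathbb E\|F^{[k]}\|_n^2. \tag{2}$$
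This is increasing in $\tau_n$, so we always assume $\tau_n\to0$.

**Example.** Let $P$ be a polynomial in $W$ of degree $1\le D=o(n)$ with $\mathbb E\|P\|_n^2=O(1)$. Its coefficients may depend on $\omega$. For $P$, expression (2) is $O(D\tau_n)$. Taking $\tau_n=(nD)^{-1/2}$ shows that $\operatorname{clip}(P)$ is stable. So is the rounding $\operatorname{sign}(P+u)$, where $u$ has independent uniform entries in $[-1,1]$.

**Theorem 2.4 (Main theorem).** If $W$ is a Gaussian tuple and $F$ is a stable algorithm, then
$$\mathsf d\big(\mu(W,F(W,\omega)),\,\mathcal T\big)\to0\quad\text{in probability}.$$

The profile of $F$ may stay random and need not converge. The theorem says that every value it takes with nonvanishing probability is approximately the profile of a program.

**Definition 2.5 (Neural objective).** Given $x\in K_n$ with columns $x^1,\dots,x^p$, define further columns by
$$x^j=\phi_j\big((x^i,W_ax^i)_{i<j,\,a}\big),\qquad p<j\le p',$$
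where each $\phi_j$ is Lipschitz with values in $[-1,1]$. A *neural objective* has the form
$$H(W,x)=\int\psi\;d\mu\big(W,(x^1,\dots,x^{p'})\big),$$
where $\psi$ is continuous and of at most linear growth. Let $\mathrm{TP}(H)$ be the supremum of $\lim_nH(W,x)$ over programs with output $x\in K_n$.

Examples include $\langle x,W^1x\rangle$, the bipartite energy $\langle x^1,W^1x^2\rangle$, and Lipschitz coordinatewise losses of deep tanh networks with arbitrary weight sharing.

**Corollary 2.6.** For every neural objective $H$, stable algorithm $F$ and $\epsilon>0$,
$$\mathbb P\big(H(W,F)\ge\mathrm{TP}(H)+\epsilon\big)\to0 .$$

The next proposition describes the two ends of the degree scale.

**Proposition 2.7.** Let $\epsilon>0$. In each case below there are polynomials $P$ in $W$, with random coefficients independent of $W$ and with $\mathbb E\|P\|_n^2\le p$, such that the stated bound holds for large $n$.

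1. If $\mu\in\mathcal T$, then $\mathbb E\,\mathsf d(\mu(W,\operatorname{clip}P),\mu)\le\epsilon$ with degree $O(1)$.
2. If $\mathcal A\subseteq\mathcal P$ is nonempty, then $\mathbb E\,\mathsf d(\mu(W,\operatorname{clip}P),\mathcal A)\le\mathbb E\min_{x\in K_n}\mathsf d(\mu(W,x),\mathcal A)+\epsilon$ with degree $O(n)$.

Thus $o(n)$ cannot be replaced by $O(n)$ in any problem where exhaustive search does better than Tensor Programs.

## 3 The Free Independence Principle for Arbitrary Activations

Fix a finite set $\mathcal C$. A *labeling* $\lambda:[n]\to\mathcal C$ defines diagonal projections $D^\lambda_c=\operatorname{Diag}(\mathbf 1\{\lambda_\alpha=c\})$. One can think of $\lambda$ as a discretized activation pattern.

Let $\pi$ be a strictly positive probability vector on $\mathcal C$. The *free model* consists of $m$ free circular elements and a partition of unity into projections of traces $\pi_c$, free from them. We work in the $C^*$-algebra they generate, with its faithful trace $\operatorname{tr}_\pi$.

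**Fact 3.1 (Strong asymptotic freeness [17, 18]).** Let $W$ be a Gaussian tuple, and let $\lambda$ be deterministic with frequencies tending to $\pi$. Then the normalized trace and the operator norm of every matrix-valued noncommutative polynomial in the $W_a$ and $D^\lambda_c$ converge almost surely to their values in the free model.

The real case in [18] is stated for GOE and deterministic matrices. The form above follows by realizing each $W^i$ as an off-diagonal block of a GOE matrix.

Given symmetric $q\times q$ matrices $\Lambda=(\Lambda_c)$, define a symmetric operator $\mathsf M=\mathsf M_\Lambda(W,\lambda)$ on $\mathbb R^{n\times p}$ by
$$\langle\xi,\mathsf M\xi\rangle=\frac1n\sum_\alpha y(W,\xi)_\alpha^\top\,\Lambda_{\lambda_\alpha}\,y(W,\xi)_\alpha .$$
Let $e(\Lambda,\pi)$ be the top of its spectrum in the free model.

When $\lambda$ depends on $W$, the operator $\mathsf M$ can have eigenvalues above $e(\Lambda,\pi)$. They cannot be detected by a random vector that is spread over many directions. Call a sequence of random arrays $\xi$ *diffuse* if
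$$\sup_{\|v\|_n=1}\mathbb E\langle v,\xi\rangle^2\to0 .$$

**Theorem 3.2 (Uniform Free Independence Principle).** There are Borel sets $\Omega_n\subseteq\{\|W\|\le3\}$, of Gaussian probability tending to 1, with the following property. Take any sequence of widths $n\to\infty$, any deterministic $W\in\Omega_n$, and any labelings $\lambda$ with frequencies tending to a strictly positive $\pi$.

1. For every noncommutative polynomial $P$, $\ \frac1n\operatorname{tr}P(W,D^\lambda)\to\operatorname{tr}_\pi P$.
2. Let $(\xi,\lambda')$ be jointly random. Suppose $\xi$ is diffuse, $\mathbb E\|\xi\|_n^2$ is bounded, and $\lambda'$ differs from $\lambda$ in at most $\delta_nn$ places for a deterministic $\delta_n\to0$. Then, for every $\Lambda$,
$$\limsup\ \mathbb E\Big[\langle\xi,\mathsf M_\Lambda(W,\lambda')\xi\rangle-e(\Lambda,\pi)\|\xi\|_n^2\Big]\le0 .$$

The proof is in Appendix A. In part 2 the labeling $\lambda'$ may depend on $\xi$. This will let us handle increments that change a few coordinates by a large amount.

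## 4 Proof Sketch of the Main Theorem

We show that the output of a stable algorithm can be built from small diffuse increments while the matrices are gradually revealed. We then show that a program can imitate these increments.

A *state* is a pair $(t,\mu)\in[0,1]\times\mathcal P$, where $t$ is the variance revealed so far. The distance between states is $|t-t'|+\mathsf d(\mu,\mu')$.

**Definition 4.1 (Steps and chains).** There is an *$R$-step* from $(t,\mu)$ to $(t',\mu')$ if $s=t'-t\in[0,R^2]$ and the following holds. Along some sequence of widths there are deterministic $W\in\Omega_n$ and $x\in K_n$, and a random pair $(\Xi,x')$, such that:

1. $\Xi$ is a Gaussian tuple and $x'\in K_n$;
2. $\Delta=x'-x$ is centered and diffuse, and $\|\Delta\|_n\le R$;
3. $\mu(\sqrt t\,W,x)\to\mu$, and $\mu(\sqrt t\,W+\sqrt s\,\Xi,\,x')\to\mu'$ in probability.

An *$R$-chain* from $S$ to $S_K$ is a finite, possibly empty, list of $R$-steps $S_k\to S_k'$ for $0\le k<K$. Its *gap* is $\operatorname{dist}(S,S_0)+\sum_k\operatorname{dist}(S_k',S_{k+1})$.

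**Proposition 4.2 (Stability gives chains).** Let $F$ be stable and let $\mathcal A\subseteq\mathcal P$ be closed, with $\limsup\mathbb P(\mu(W,F)\in\mathcal A)>0$. For every $R\in(0,1)$ there is an $R$-chain of gap at most $R$ from a state with $t\le R$ to a state in $\{1\}\times\mathcal A$.

We build the chain backwards (Appendix B). Perturb $W$, and condition on the event that the output barely moves. Either the perturbed outputs fill many directions, or we can double the noise and roughly square the probability of the event. Starting from noise $\tau_n$, the conditioning costs only $o(n)$ in entropy, so the noise stays nearly Gaussian in operator norm. In both cases, averaging the outputs gives a step.

The average may itself be unstable. We restore a weak form of stability by choosing, among all nearby candidates, one that minimizes $t+\|x\|_n^2$. The argument can then be repeated.

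**Proposition 4.3 (Chains give programs).** For every $\eta>0$ there is $R\in(0,1)$ with the following property. If an $R$-chain of gap at most $R$ leads from a state with $t\le R$ to $(1,\mu)$, then $\mathsf d(\mu,\mathcal T)\le\eta$.

After smoothing, the profiles along a chain satisfy a Fokker–Planck equation (Appendix C). Theorem 3.2 and convex duality show that its coefficients are realized by polynomials in the weights and activations, applied to fresh Gaussian vectors. A program that makes these moves follows the same equation.

**Proof of Theorem 2.4.** If the theorem fails, Proposition 4.2 applies to $\mathcal A=\{\mu\in\mathcal P:\mathsf d(\mu,\mathcal T)\ge2\eta\}$ for some $\eta>0$. This contradicts Proposition 4.3. ∎

## 5 Related Works

**Sharp thresholds for Lipschitz algorithms.** Huang and Sellke [3, 4] determined these thresholds for mean-field spin glasses using branching trees of solutions. The closest work to ours is by Huang, Sellke and Sun [6]. They describe the projections of a Gaussian point cloud that Lipschitz algorithms can find, a question studied for message passing in [13]. Their description uses controlled diffusions, which they simulate by message passing on correlated matrices. Our chains follow this picture. The new point is that they can be extracted without concentration, up to degree $o(n)$, for several vectors multiplied by several matrices and their transposes.

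**Low-degree hardness.** Gamarnik, Jagannath and Wein [2] used stability to rule out polynomials in problems with an overlap gap. Huang and Sellke [5] reached degree $o(n)$ in such problems. Our doubling lemma adapts their positive correlation argument, and the observation behind Proposition 2.7(2) is also theirs. Sellke [7] obtained a tight low-degree threshold for pure spherical spin glasses through a reduction specific to those models, and noted the difficulty of the general case.

**Estimation.** Montanari and Wein [8] proved that message passing is optimal among constant-degree polynomials for rank-one matrix estimation. This has been extended to growing degree [9, 10]. Those results concern the squared error in a planted model. Ours concerns general objectives with no planted signal.

**Techniques.** Optimization by small increments comes from Subag [14] and from [11, 12]. Concentration obtained by averaging over many orthogonal directions comes from [15] and is central in [4]. Theorem 3.2(1) is a standard net argument, and related estimates appear in [14, 16]. Jekel, Sandhu and Shi [16] also use free probability to design the covariance of an increment. Matching one-time marginals by a Markov process is Gyöngy's idea [19]. Lemma B.1 is a simple form of correlation rounding [21].

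## 6 Conclusion

For square Gaussian matrices and bounded outputs, the distributions produced by the Master Theorem exhaust those produced by normalized polynomials of sublinear degree. The result matches profiles, not individual vectors, and it gives no bound on the length of the program. It does not cover inference with a hidden signal, non-Gaussian weights, or polynomial-time algorithms that violate (1).

## Appendix A. Proof of the Uniform Free Independence Principle

Suppose $f$ is $L$-Lipschitz in Frobenius norm on the convex set $\{\|W\|\le3\}$. Extend it to all tuples with the same constant. By Gaussian concentration, it deviates from its median by more than $\epsilon$ with probability at most $2e^{-n\epsilon^2/(2L^2)}$. In this appendix, constants may depend on $P$ or $\Lambda$.

**Traces.** The function $\frac1n\operatorname{tr}P(W,D^\lambda)$ has $L\le C/\sqrt n$, and there are only $|\mathcal C|^n$ labelings. So with probability tending to 1, it is within $\epsilon$ of its median for every $\lambda$ at once. By Fact 3.1, these medians tend to $\operatorname{tr}_\pi P$ when the frequencies tend to $\pi$.

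**The edge.** For labelings $\lambda^1,\dots,\lambda^k$, define
$$f(W)=\sup_{\xi^1,\dots,\xi^k\text{ orthonormal}}\ \frac1k\sum_{i=1}^k\langle\xi^i,\mathsf M_\Lambda(W,\lambda^i)\xi^i\rangle .$$
For fixed $\xi^i$, the gradient in $W$ is a sum of boundedly many matrices of the form $\frac1{kn}\sum_ig^i(\xi^{i,l})^\top$, or their transposes. Here $\xi^{i,l}$ is column $l$ of $\xi^i$, and $\|g^i\|_n\le C$. The matrix with columns $\xi^{i,l}/\sqrt n$, $i\le k$, is a submatrix of an isometry. Hence $L\le C/\sqrt k$.

Let $e_n(\lambda)$ be the $(1-\frac1{4k})$-quantile of the top eigenvalue of $\mathsf M_\Lambda(W,\lambda)$ for Gaussian $W$. For large $n$, the median of the extension of $f$ is at most $\max_ie_n(\lambda^i)$. Therefore
$$\mathbb P\big(\|W\|\le3,\ f(W)>\max_ie_n(\lambda^i)+\epsilon\big)\le2e^{-cnk\epsilon^2}. \tag{3}$$

Now count the families in which all $\lambda^i$ lie within Hamming distance $\delta n$ of a common labeling. There are at most $|\mathcal C|^ne^{knh(\delta)}$ of them, where $h(\delta)\to0$ as $\delta\to0$. Choose $\delta$ with $h(\delta)\le c\epsilon^2/3$, and choose $k$ with $\log|\mathcal C|\le ck\epsilon^2/3$. With probability tending to 1, none of the corresponding events in (3) occurs.

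**The sets $\Omega_n$.** Enumerate the two kinds of estimates above over all sizes of $\mathcal C$ and all rational $P,\Lambda,\epsilon$. Let $\Omega_n$ impose $\|W\|\le3$ and the first $j_n$ estimates, where $j_n\to\infty$ slowly. Real coefficients are covered by continuity. This proves part 1.

For part 2, pass to a subsequence on which $\mathbb E\|\xi\|_n^2$ converges. If the limit is 0, there is nothing to prove. Otherwise, reweight the law of $(\xi,\lambda')$ by $\|\xi\|_n^2$ and normalize $\xi$ to unit length. The normalized vector is still diffuse. So $k$ independent samples are within $o(1)$ of an orthonormal family, with probability tending to 1.

Their labelings have frequencies tending to $\pi$, so $e_n(\lambda^i)\to e(\Lambda,\pi)$ uniformly by Fact 3.1. Apply the bound on $f$, take expectations, and let $\epsilon\to0$. ∎

## Appendix B. From Stable Algorithms to Chains

We prove Proposition 4.2.

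### B.1 Setup

Pass to a subsequence on which $\mathbb P(\mu(W,F)\in\mathcal A)$ is bounded below. By Markov's inequality, we can fix $\omega$ for each $n$ so that this probability stays bounded below and (1) still holds.

Fix a nonprincipal ultrafilter on this subsequence. In this appendix, all limits and all $o(\cdot)$ terms are taken along it. We use the usual diagonal principle: if a construction works in the limit with every fixed tolerance $\kappa>0$, then it works with some $\kappa_n\to0$.

Let $\mathcal G$ be the set of states from which there are $R$-chains of arbitrarily small gap into $\{1\}\times\mathcal A$. This set is closed and contains $\{1\}\times\mathcal A$. It also contains every state that has an $R$-step into $\mathcal G$. Suppose, for a contradiction, that
$$t>R\quad\text{for all }(t,\mu)\in\mathcal G. \tag{4}$$
Put $r=R/5$.

**Lemma B.1 (Purification).** For each $\kappa>0$ there is $N(\kappa)$, independent of $n$, with the following property. Given a random $X\in K_n$ and a random state $S$, the sample space has a partition into at most $N(\kappa)$ cells on each of which $S$ has diameter at most $\kappa$. Moreover, outside a set of probability $\kappa$, the cells are *pure*, meaning that
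$$\sup_{\|v\|_n=1}\operatorname{Var}(\langle v,X\rangle\mid\text{cell})\le\kappa .$$

*Proof.* Start with a partition for $S$, which exists by compactness. In each round, split every impure cell by rounding its top principal component to a multiple of $\sqrt\kappa$. This lowers the average total variance of $X$ within that cell by at least $3\kappa/4$. The total variance is at most $p$. So within $\lceil2p/\kappa^2\rceil$ rounds, the impure cells have probability at most $\kappa$. ∎

The next lemma restates Definition 4.1 in the form we need.

**Lemma B.2 (Averaging).** Let $W\in\Omega_n$, $\hat t\in[0,1]$ and $u\in[0,r^2]$ be deterministic sequences. Let $(W',X)$ be random, with $X$ in a subset of $K_n$ of diameter at most $R$ and with $X-\mathbb EX$ diffuse. Suppose that

- $(\hat t,\mu(\sqrt{\hat t}\,W',X))$ converges in probability to a point of $\mathcal G$, and
- $W'$ can be coupled to $W^{(u)}$ so that $\|W'-W^{(u)}\|\to0$ in probability.

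Put $t=\hat te^{-2u}$. Then $(t,\mu(\sqrt t\,W,\mathbb EX))$ converges to a point of $\mathcal G$.

*Proof.* We have $\sqrt{\hat t}\,W^{(u)}=\sqrt t\,W+\sqrt{\hat t-t}\,\Xi$ and $\hat t-t\le R^2$. Changing the matrices by $o(1)$ in operator norm changes a profile by $o(1)$. So the two limit states are joined by an $R$-step. ∎

**Definition B.3.** A *section* consists of Borel sets $\mathcal S=\mathcal S_n\subseteq\Omega_n$ with $\lim\mathbb P(\mathcal S)>0$, and Borel maps $t:\mathcal S\to[0,1]$ and $x:\mathcal S\to K_n$, such that
$$\sup_{W\in\mathcal S}\operatorname{dist}\Big(\big(t(W),\ \mu(\sqrt{t(W)}\,W,x(W))\big),\ \mathcal G\Big)\to0 .$$
Its *height* is $\lim\sup_{W\in\mathcal S}\big(t(W)+\|x(W)\|_n^2\big)$, the limit of the suprema.

Let $V=W^{(\tau_n)}$. The *defect* of the section is
$$\inf_N\ \lim_n\ \inf_{c_1,\dots,c_N}\ \mathbb E\Big[\mathbf 1_{\mathcal S}(W)\min_{i\le N}\|x(W)-c_i(V)\|_n^2\Big],$$
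where the $c_i$ are Borel maps into $K_n$. A section of defect 0 is *tight*.

Tightness says that a noisy copy of $W$ determines $x(W)$ approximately, up to a bounded list. Take $t=1$, $x=F$ and $\mathcal S=\Omega_n\cap\{\mu(W,F)\in\mathcal A\}$. By (1), this is a tight section of height at most $1+p$.

All conditions on the values $(t(W),x(W))$ below allow an $o(1)$ error. We can therefore impose them as strict inequalities and choose values from a countable dense set, which makes the choices Borel.

### B.2 Doubling the Noise

**Lemma B.4.** Let $(\mathcal S,t,x)$ be tight. There are $N_n\to\infty$ and sets $\mathcal S'\subseteq\mathcal S$ with $\lim\mathbb P(\mathcal S')>0$ such that the following holds. Each $W\in\mathcal S'$ has a time $u\in(0,r^2]$ and a probability law $\nu$ on $\mathcal S$ for which:

1. $\nu$ has density at most $e^{o(n)}$ with respect to the law of $W^{(u)}$ given $W$, uniformly in $W$;
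2. $\|x(W')-x(W)\|_n\le2r$ for $\nu$-almost every $W'$;
3. either $u>r^2/2$, or every ball of radius $r/2$ contains $x(W')$ with $\nu$-probability at most $1/N_n$.

*Proof.* Choose $N_n\to\infty$ with $\log N_n=o(n\tau_n)$. Put $u_j=2^{j+1}\tau_n$, and let $J$ be the last index with $u_J\le r^2$. Call two points of $\mathcal S$ *neighbors* if their values of $x$ are within distance $r$. Let
$$d_j(W)=\mathbb P\big(W^{(u_j)}\text{ is a neighbor of }W\ \big|\ W\big).$$

*Base case.* By tightness, there are $N$ and $a>0$ such that, with probability at least $a$, we have $W\in\mathcal S$ and $x(W)$ is within $r/2$ of one of $c_1(V),\dots,c_N(V)$. Take two copies of $W$ that are independent given $V$. They are related by noise $u_0$. By Cauchy–Schwarz, they are neighbors with probability at least $a^2/N$. Hence $\mathbb P(d_0\ge\theta)\ge\theta$ for the constant $\theta=a^2/(2N)$.

*Doubling.* Define
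$$a_0=\theta,\qquad\epsilon_j=\theta2^{-j-2},\qquad b_j=\frac{\epsilon_ja_j}{4N_n},\qquad a_{j+1}=\frac{a_jb_j}2 .$$
Then $\log(1/a_{j+1})=2\log(1/a_j)+\log(8N_n/\epsilon_j)$, so
$$\log(1/a_J)=O_\theta\big(2^J\log N_n\big)=O_\theta\big(\tau_n^{-1}\log N_n\big)=o(n). \tag{5}$$

Fix $j<J$ and let $\bar W=W^{(u_j)}$. The pair $(W,\bar W)$ is exchangeable. Let $\nu_{\bar W}$ be the law of $W$ given $\bar W$, restricted to the neighbors of $\bar W$ and not normalized.

Call a neighbor $W$ of $\bar W$ *light* if $\nu_{\bar W}$ gives mass at most $b_j$ to the neighbors of $W$. Call $\bar W$ *rich* if its light neighbors have total mass at least $N_nb_j$.

The event that $W$ is a light neighbor of a non-rich $\bar W$ has probability at most $N_nb_j=\epsilon_ja_j/4$. By Markov's inequality, its conditional probability given $W$ is at most $a_j/4$, except on a set of $W$ of probability $\epsilon_j$. Take a nonexceptional $W$ with $d_j(W)\ge a_j$. One of two cases holds.

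*Case 1: given $W$, with probability at least $a_j/2$, $W$ is a non-light neighbor of $\bar W$.* A second transition from such a $\bar W$ reaches a neighbor of $W$ with probability more than $b_j$. Thus $d_{j+1}(W)\ge a_{j+1}$.

*Case 2: given $W$, with probability at least $a_j/4$, $\bar W$ is a rich neighbor of $W$.* Condition on this event. Then draw $W'$ from the normalized restriction of $\nu_{\bar W}$ to light neighbors, and let $\nu$ be the law of $W'$. It has density at most $2/a_{j+1}$ with respect to the law of $W^{(u_{j+1})}$, and it satisfies property 2. A ball of radius $r/2$ that contains the value of a light neighbor has $\nu_{\bar W}$-mass at most $b_j$. This gives the second alternative of property 3.

Let $\mathcal S'$ be the set $\{d_0\ge\theta\}$ with all exceptional sets removed. Then $\mathbb P(\mathcal S')\ge\theta/2$. For $W\in\mathcal S'$, either Case 2 occurs at some $j$, or $d_J(W)\ge a_J$. In the latter event take $u=u_J$, and let $\nu$ be the law of $W^{(u)}$ conditioned to be a neighbor of $W$. In both events, property 1 follows from (5). ∎

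**Lemma B.5 (Descent).** There is $c=c(R)>0$ with the following property. If $(\mathcal S,t,x)$ is tight and has height at most $h$, then there is a section $(\mathcal S',t',x')$ of height at most $h-c$, with $\mathcal S'\subseteq\mathcal S$ and $\sup_{\mathcal S'}\|x'-x\|_n\le2r+o(1)$.

*Proof.* Take $W\in\mathcal S'$, $u$ and $\nu$ from Lemma B.4. Apply Lemma B.1 under $\nu$ to $x(W')$ and its state. If $\kappa_n\to0$ slowly enough, some pure cell has mass at least $N_n^{-1/2}$. Condition on that cell. Let $x'(W)$ be the mean of $x(W')$, let $\hat t$ be a value of $t$ on the cell, and put $t'(W)=\hat te^{-2u}$.

The law of $(W'-e^{-u}W)/\sqrt{1-e^{-2u}}$ has relative entropy $o(n)$ with respect to a Gaussian tuple. For entries of variance $1/n$, Talagrand's inequality [20] gives a coupling whose expected squared Frobenius distance is at most $2/n$ times the relative entropy. This is $o(1)$.

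So Lemma B.2 applies along every sequence $W\in\mathcal S'$. The new states therefore approach $\mathcal G$ uniformly. The bound on $\|x'-x\|_n$ follows from convexity.

Finally,
$$t'+\|x'\|_n^2\le h-\hat t(1-e^{-2u})-\mathbb E\|x(W')-x'\|_n^2+o(1).$$
If $u>r^2/2$, the first subtracted term is at least $R(1-e^{-r^2})-o(1)$ by (4). Otherwise, the ball of radius $r/2$ about $x'$ has conditional probability at most $N_n^{-1/2}$. Then the second subtracted term is at least $r^2/4-o(1)$. ∎

### B.3 Restoring Tightness

**Lemma B.6.** In the setting of Lemma B.5, there is a tight section of height at most $h-c$.

*Proof.* Consider all sections $(\mathcal S'',t'',x'')$ of height at most $h-c$ such that
$$\mathcal S''\subseteq\mathcal S',\qquad\mathbb P(\mathcal S'\setminus\mathcal S'')\to0,\qquad\sup_{\mathcal S''}\|x''-x\|_n\le2r+o(1).$$
This class is nonempty by Lemma B.5. By the diagonal principle, some member minimizes
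$$\lim\ \mathbb E\big[\mathbf 1_{\mathcal S''}\,(t''+\|x''\|_n^2)\big]. \tag{6}$$
Let $d$ be its defect. We show that $d=0$.

Fix $\kappa>0$. Since $x$ is tight, there is a bounded list $c_i(V)$ that approximates $x(W)$ within $\kappa$, outside an event of probability $\kappa$. Discard that event. Also discard the event $\|W-V\|>C\sqrt{\tau_n}$, whose probability vanishes.

Given $V$, partition the remaining points of $\mathcal S''$ by the nearest $c_i(V)$. Refine each part by Lemma B.1, applied to $x''$ and its state, and discard the impure cells. These operations can be done measurably in $V$.

The number of cells is bounded independently of $n$, so their means form an admissible list in the definition of defect. Let $\bar x$ be the conditional mean of $x''$ given $V$ and the cell containing $W$. Then
$$\lim\ \mathbb E\big[\|x''-\bar x\|_n^2\,;\ W\text{ is retained}\big]\ge d-C\kappa. \tag{7}$$

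Now let $\kappa=\kappa_n\to0$ slowly, and offer $(t''(W),\bar x)$ as a new value at each retained $W$. All points of the cell are within $o(1)$ of $W$ in operator norm. Their values of $x''$ lie in the ball of radius $2r+o(1)$ about $x(W)$. So $\bar x$ lies in this ball too, and Lemma B.2 applies with $u=0$. The new state is therefore uniformly within $o(1)$ of $\mathcal G$. By convexity, it also respects the height bound.

The offered value depends on $V$. For each $W$, choose an admissible value that nearly minimizes $t+\|x\|_n^2$. This defines a member of our class, and it does at least as well as the offered values.

Passing to cell means lowers the mean squared norm by the left side of (7). Thus (6) decreases by at least $d$. Minimality gives $d=0$. ∎

Lemmas B.5 and B.6 lower the height of a tight section by the same constant $c$ as often as we wish. Heights are nonnegative, so (4) is false. This proves Proposition 4.2. ∎

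## Appendix C. From Chains to Tensor Programs

We prove Proposition 4.3.

### C.1 Setup

We choose four parameters in order: a small $\sigma$, a large $A$, a small $\epsilon$, and a small $R$. Put $\eta_0=\sigma+1/A$.

In this appendix, $o(1)$ denotes a quantity that can be made arbitrarily small by taking first $\epsilon$ and then $R$ small, with $\sigma$ and $A$ fixed. It is uniform over all steps and chains. The proof of Lemma C.2 is the one exception, where $o(1)$ refers to the sequence constructed there.

Partition the ball $\{|z|\le A\}\subset\mathbb R^q$ into finitely many *inner cells* of positive volume and diameter at most $\epsilon$. The complement of the ball is one more cell. Let $\mathcal C$ be the set of all cells. For each $c\in\mathcal C$, pick a point of $c$ and let $x_c\in[-1,1]^p$ be its first $p$ coordinates, clipped.

Let $g_\sigma$ be the $\mathcal N(0,\sigma^2I_q)$ density. For $\mu\in\mathcal P$, put $\rho=\mu*g_\sigma$ and $\pi_c=\int_c\rho$. On each compact set, $\rho$ is bounded below uniformly over $\mathcal P$. So is each $\pi_c$.

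The *size* of a step is $\ell=s+\lim\mathbb E\|\Delta\|_n^2\le2R^2$. It equals the increase of $t+\int|x|^2d\mu$, where $x$ denotes the first $p$ coordinates. Hence
$$\sum_k\ell_k\le C \tag{8}$$
along any chain of gap at most 1. Steps of size 0 do not change the state, and we delete them.

### C.2 The Equation Satisfied by a Step

Fix a step and put $y=y(\sqrt t\,W,x)$. The array after the step is $y+U+B$, where
$$U=\big(\Delta,\ (\sqrt t\,W_a\Delta+\sqrt s\,\Xi_ax)_a\big),\qquad B=\big(0,\ (\sqrt s\,\Xi_a\Delta)_a\big).$$
We have $\mathbb EU=0$. In the limit, $\mathbb E\|U\|_n^2\le C\ell$ and $\mathbb E\|B\|_n^2\le C\ell^2$.

Let $\vartheta$ be independent, with density $2(1-\vartheta)$ on $[0,1]$. Define
$$\beta(z)=\lim\frac1n\sum_\alpha\mathbb E\,B_\alpha\,g_\sigma(z-y_\alpha),\qquad M(z)=\lim\frac1n\sum_\alpha\mathbb E\,U_\alpha U_\alpha^\top g_\sigma(z-y_\alpha-\vartheta U_\alpha).$$
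Along a subsequence, these limits exist locally uniformly with all derivatives. Each derivative of fixed order is $O_\sigma(\ell)$. Also $\int(|\beta|+\operatorname{tr}M)\le C\ell$.

**Lemma C.1.** With $\rho'=\mu'*g_\sigma$,
$$\Big\|\rho'-\rho+\operatorname{div}\beta-\tfrac12\textstyle\sum_{i,j}\partial_i\partial_jM_{ij}\Big\|_{L^1}=O_\sigma(\ell^{3/2}).$$

*Proof.* Up to an $L^1$ error of order $O_\sigma\big(|B_\alpha|(|U_\alpha|+|B_\alpha|)\big)$,
$$g_\sigma(z-y_\alpha-U_\alpha-B_\alpha)=g_\sigma(z-y_\alpha-U_\alpha)-B_\alpha\cdot\nabla g_\sigma(z-y_\alpha).$$
Expand the first term on the right to first order in $U_\alpha$, with the integral remainder. The linear term has mean zero, and the remainder gives exactly the term in $M$. Average over $\alpha$, take expectations, and apply Cauchy–Schwarz and Fatou's lemma. ∎

**Labelings.** We now encode $\beta$ and $M$ by finitely many numbers. Let $\lambda_\alpha$ be the cell of a sample from $g_\sigma(\cdot-y_\alpha)$. Let $\lambda'_\alpha$ be the cell of a sample from $g_\sigma(\cdot-y_\alpha-\vartheta U_\alpha)$. Given $(\Xi,x',\vartheta)$, couple the two samples maximally, independently over $\alpha$.

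Then $\lambda$ is independent of $(\Xi,x')$, and its frequencies tend to $\pi$. Since $\|U\|_n\le CR$ when $\|\Xi\|\le3$, the two labelings differ in at most $CRn/\sigma$ places with probability tending to 1.

Let $\mathbf 1_c$ be the indicator vector of $\{\lambda_\alpha=c\}$. Along a further subsequence, define
$$\Gamma_{a,c}=\sqrt s\,\Xi_a\mathbf 1_c,\qquad E=\big(\Delta,\ (\sqrt t\,W_a\Delta)_a,\ \Gamma\big),\qquad\Pi_c=\lim\frac1n\,\mathbb E\sum_{\alpha:\lambda'_\alpha=c}E_\alpha E_\alpha^\top. \tag{9}$$

For an inner cell $c$, moving $\Xi_a$ across the inner product gives
$$\int_c\beta=\big(0,\ (\lim\mathbb E\langle\Gamma_{\bar a,c},\Delta^l\rangle)_{a,l}\big)=:b_c(\Pi), \tag{10}$$
where $\Delta^l$ are the columns of $\Delta$. This is a fixed linear function of $\Pi$. Also, $\int_cM$ is given by the last formula in (9) with $U$ in place of $E$.

Let $L$ be the linear map, acting on rows, defined by
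$$LE=\Big(\Delta,\ \big(\sqrt t\,W_a\Delta+\textstyle\sum_c\Gamma_{a,c}x_c^\top\big)_a\Big).$$
If $x^\lambda$ has rows $x_{\lambda_\alpha}$, then $U-LE=\big(0,(\sqrt s\,\Xi_a(x-x^\lambda))_a\big)$. In the limit, its mean square is at most $C(\eta_0^2+\epsilon^2)\ell$.

On each cell, the joint second moments of $U$ and $LE$ define a coupling of two Gaussian laws. Writing $\mathsf W_2$ for the Wasserstein-2 distance, we obtain
$$\sum_{c\text{ inner}}\pi_c\,\mathsf W_2^2\Big(\mathcal N\big(0,\pi_c^{-1}\textstyle\int_cM\big),\ \mathcal N\big(0,\pi_c^{-1}L\Pi_cL^\top\big)\Big)\le C(\eta_0^2+\epsilon^2)\,\ell. \tag{11}$$

### C.3 Polynomial Rules Realize Every Small Step

A *rule* is a formula
$$\Delta=P(W,D)\Gamma+Q(W,D)u,$$
where $P$ and $Q$ are matrices of real noncommutative polynomials in the $W_a$ and $D_c$, and $u$ is a finite family of seeds.

The *covariance* of a rule at parameters $(t,s,\pi)$ is the array $\Pi$ of (9) in the following model. The tuple $W$ is Gaussian, $\lambda'=\lambda$ is deterministic with frequencies tending to $\pi$, and the $\Gamma_{a,c}$ are independent Gaussian vectors with entry variance $s\pi_c$. The covariance is expressed through $\operatorname{tr}_\pi$ and is continuous in $(t,s,\pi)$.

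Let $\mathcal K(t,s,\pi)$ be the closure of the set of all covariances of rules. Rescaling $Q$ shows that $\mathcal K(t,\ell s,\pi)=\ell\,\mathcal K(t,s,\pi)$.

This set is convex. To mix two rules with weights $\theta$ and $1-\theta$, use
$$\big(\theta P_1+(1-\theta)P_2\big)\Gamma+\sqrt{\theta(1-\theta)}\,(P_1-P_2)\Gamma'+\sqrt\theta\,Q_1u_1+\sqrt{1-\theta}\,Q_2u_2,$$
where $\Gamma'$ is an independent copy of $\Gamma$ made from seeds.

**Lemma C.2.** Fix $\sigma$ and $\mathcal C$. For every $\epsilon'>0$, the following holds when $R$ is small enough. For every $R$-step and every $\tilde t\ge0$ with $|\tilde t-t|\le3R$, some rule has a covariance $\tilde\Pi$ at $(\tilde t,s,\pi)$ with $|\tilde\Pi-\Pi|\le\epsilon'\ell$.

*Proof.* Suppose not, and take counterexamples with $R\to0$. Divide $\Delta$ and $\Gamma$ by $\sqrt\ell$, and divide $s$ and $\Pi$ by $\ell$. Pass to a subsequence on which $(t,s,\pi,\Pi)$ converges, and use the same letters for the limit. By continuity of the covariance of a fixed rule, it suffices to show that $\Pi\in\mathcal K(t,s,\pi)$.

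Choose one large width from each counterexample. This gives a single sequence with $W\in\Omega_n$ and with the normalized $\Delta$ diffuse. After changes on events that contribute $o(1)$ to $\Pi$, the frequencies of $\lambda$ tend to $\pi$, and $\lambda'$ differs from $\lambda$ in $o(n)$ places. We condition on $\lambda$. All estimates below are uniform in it.

Fix symmetric matrices $(\Lambda_c)$ of the same size as the $\Pi_c$. By separation of convex sets, it suffices to prove
$$\sum_c\operatorname{tr}(\Lambda_c\Pi_c)\le h:=\sup_{\Pi^0\in\mathcal K}\sum_c\operatorname{tr}(\Lambda_c\Pi_c^0). \tag{12}$$
Write
$$\mathcal Q_\lambda(E)=\frac1n\sum_\alpha E_\alpha^\top\Lambda_{\lambda_\alpha}E_\alpha=\langle\Delta,\mathsf M\Delta\rangle+2\langle\Delta,\mathsf N\Gamma\rangle+\langle\Gamma,\mathsf O\Gamma\rangle .$$
Here $\mathsf M,\mathsf N,\mathsf O$ are polynomials in $W$ and $D^\lambda$, and $\mathsf M$ has the form considered in Section 3. The left side of (12) is $\lim\mathbb E\mathcal Q_{\lambda'}(E)$.

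Suppose $\mathsf M$ has positive spectrum in the free model. Since the trace is faithful, some real polynomial $f$ makes the trace of $\mathsf Mf(\mathsf M)^2$ positive. Large multiples of the rule $f(\mathsf M)u$ then give $h=\infty$.

Otherwise $\mathsf M\le0$ in the free model. Fix $\delta,\delta'\in(0,1)$. By approximating $(\delta-\mathsf M)^{-1}$, choose a polynomial $P$ with $\|(\delta-\mathsf M)P-\mathsf N\|\le\delta'$ in the free model. Its norm there is at most $C_{\Lambda,\delta}$.

Put $\Delta_0=P(W,D^\lambda)\Gamma$ and $\Delta_1=\Delta-\Delta_0$. Split $E=E_0+E_1$ accordingly, with $\Gamma$ placed in $E_0$. Then
$$\mathcal Q_{\lambda'}(E)=\mathcal Q_{\lambda'}(E_0)+2\mathcal Q_{\lambda'}(E_0,E_1)+\mathcal Q_{\lambda'}(E_1).$$

The array $E_0$ is centered Gaussian, with a covariance matrix of bounded operator norm. So it is diffuse, and its entries have bounded fourth moments. By Hölder's inequality, replacing $\lambda'$ by $\lambda$ in the first two terms costs $o(1)$ in expectation.

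The covariance of $\Gamma$ differs from that of independent vectors by a matrix of bounded rank and norm. Theorem 3.2(1) therefore evaluates all expected quadratic expressions in $\Gamma$. We bound the three terms in turn.

- The first term satisfies $\mathbb E\mathcal Q_\lambda(E_0)\le h+o(1)$, because $\Delta_0$ is given by a rule.
- The second term equals
$$2\delta\langle\Delta_1,\Delta_0\rangle+2\big\langle\Delta_1,\ (\mathsf N-(\delta-\mathsf M)P)\Gamma\big\rangle .$$
Since $2\langle\Delta-\Delta_0,\Delta_0\rangle\le\frac12\|\Delta\|_n^2$, its expectation is at most $\delta/2+C_{\Lambda,\delta}\delta'+o(1)$.
- The third term has expectation at most $o(1)$ by Theorem 3.2(2), because $\Delta_1$ is diffuse.

Let $\delta'\to0$ and then $\delta\to0$. This proves (12). ∎

### C.4 Running a Rule Inside a Program

Suppose a program has computed vectors $\mathbf 1_c$ that are the indicators of a partition, with limiting frequencies $\pi$. Suppose the Gaussian tuple $W$ is a fixed linear combination of tuples already in use. The *past* is the $\sigma$-algebra generated by all seeds and $\hat Z$ variables used so far.

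Take a new Gaussian tuple $\Xi$ and new seeds. Put $\Gamma_{a,c}=\sqrt s\,\Xi_a\mathbf 1_c$ and apply a rule, obtaining $\tilde\Delta$ and the array $\tilde E$ as in (9). Let $\tilde\Pi$ be the covariance of the rule. From here on, we identify each program vector with its $Z$ variable.

**Lemma C.3.** Condition on the past, and let $c$ be the current cell. Then:

1. $\tilde E$ has law $\mathcal N(0,\tilde\Pi_c/\pi_c)$.
2. $(0,(\sqrt s\,\Xi_a\tilde\Delta)_a)$ equals $b_c(\tilde\Pi)/\pi_c$ plus a centered term of second moment $2ms\,\mathbb E|\tilde\Delta|^2$.
3. For any earlier vector $v$, $\ \Xi_av$ is centered with variance $\mathbb Ev^2$.

*Proof.* We claim that each vector produced by the rule has the form $\sum_if_i(c)\gamma_i$, where the $\gamma_i$ are centered, jointly Gaussian and independent of the past. This holds for $\Gamma$ and the new seeds. It is preserved by linear combinations and by multiplication by $D_c$.

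Now multiply such a vector $\xi$ by an old matrix $G$. Since $\xi$ is centered given the past, it is orthogonal to all old vectors. So $\hat Z^{G\xi}$ is uncorrelated with the old Gaussian variables, and hence independent of them.

In the formula for $\dot Z^{G\xi}$, the Gram matrix is block diagonal between old and new vectors, and $b$ vanishes on the old block. Thus $\dot Z^{G\xi}$ is a linear combination of new vectors. This proves the claim.

The conditional covariance of $\tilde E$ therefore depends only on $c$. On each cell it is a limit of normalized quadratic forms in $\Gamma$ and the seeds. These forms concentrate around normalized traces, which the Free Independence Principle evaluates in the free model. This proves part 1.

For part 2, the $\mathbf 1_c$ are orthogonal, with squared norms $\pi_c$. They are also orthogonal to $\tilde\Delta$, which depends on $\Xi$ only through $\Gamma$. So the $\dot Z$ term of $\sqrt s\,\Xi_a\tilde\Delta$ is
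$$\sum_c\mathbf 1_c\;\mathbb E[\Gamma_{\bar a,c}\tilde\Delta]\,/\,\pi_c .$$
The $\hat Z$ term is independent of the past and has the stated second moment.

For part 3, $v$ is independent of all $\hat Z$ variables of $\Xi$, so the $\dot Z$ term vanishes. ∎

### C.5 Following the Marginals

For a step, define
$$b(z)=\frac{\beta(z)}{\rho(z)},\qquad f(z)=\Big(\frac{M(z)}{\rho(z)}+\epsilon\ell I\Big)^{1/2}.$$
Let $\chi$ be a smooth cutoff that equals 1 on $\{|z|\le A+1\}$ and vanishes outside $\{|z|\le A+2\}$.

**Lemma C.4.** Let $z\sim\rho$, and let $\zeta$ be an independent standard Gaussian. On $\{|z|\le A\}$, the law of $z+\chi(z)\big(b(z)+f(z)\zeta\big)$ differs from $\rho'$ by $o(1)\,\ell$ in total variation.

*Proof.* Let $v$ be a smooth vector field, supported in $\{|z|\le A+2\}$ and small in $C^4$. The change of variables formula and Taylor's theorem give
$$(\mathrm{id}+v)_\#\rho=\rho-\operatorname{div}(v\rho)+\tfrac12\sum_{i,j}\partial_i\partial_j(v_iv_j\rho)+O_{\sigma,A}\big(\|v\|_{C^4}^3\big)$$
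in $L^1$.

The functions $\chi b/\ell$ and $\chi f/\sqrt\ell$ have $C^4$ norms bounded in terms of $\sigma,A,\epsilon$. Apply the expansion to $v=\chi(b+f\zeta)$ for $|\zeta|\le\ell^{-1/4}$, and average over $\zeta$. The remaining values of $\zeta$ contribute $O_{\sigma,A,\epsilon}(\ell^2)$.

On the ball of radius $A$, the result is
$$\rho-\operatorname{div}\beta+\tfrac12\sum_{i,j}\partial_i\partial_jM_{ij}+\tfrac{\epsilon\ell}2\sum_i\partial_i^2\rho+O_{\sigma,A,\epsilon}(\ell^{3/2}).$$
Now use Lemma C.1 and the bound $\ell\le2R^2$. ∎

### C.6 The Program

Take a chain as in Proposition 4.3. Write its steps as $(t_k,\mu_k)\to(t_k',\mu_k')$ for $k<K$, and put $(t_K,\mu_K)=(1,\mu)$. Subscripts $k$ indicate the objects attached to step $k$.

With independent Gaussian tuples $\Xi^{(-1)},\dots,\Xi^{(K-1)}$, define
$$w_k=\sqrt R\;\Xi^{(-1)}+\sum_{j<k}\sqrt{s_j}\;\Xi^{(j)},\qquad\tilde t_k=R+\sum_{j<k}s_j .$$
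Then $|\tilde t_k-t_k|\le3R$.

We construct program vectors $\tilde x_k$, and put $Y_k=y(w_k,\tilde x_k)$. We also construct *guides* $z_k\in\mathbb R^q$ with law exactly $\rho_k$, each marked *alive* or *dead*. A guide is a Borel function of earlier vectors and seeds. The program uses it only through bounded functions, such as the indicator of its cell $c_k$. So these operations are allowed in Fact 2.1.

**Initialization.** Use seeds to sample $y_0\sim\mu_0$. Let $\tilde x_0$ be its first $p$ coordinates, and let $z_0$ be $y_0$ plus independent noise of density $g_\sigma$. The guide is alive if $|z_0|\le A$.

Since $t_0\le2R$, the other coordinates of both $y_0$ and $Y_0$ have second moment $O(R)$. Thus $\mathbb E|Y_0-z_0|^2\le C\sigma^2+o(1)$.

**One step.** Run the rule of Lemma C.2 with $W=w_k/\sqrt{\tilde t_k}$, the cells $c_k$, and $\Xi=\Xi^{(k)}$. Set $\tilde x_{k+1}=\tilde x_k+\tilde\Delta$.

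On an inner cell $c$, the functions $M/\rho$ and $\beta/\rho$ differ from $\pi_c^{-1}\int_cM$ and $\pi_c^{-1}\int_c\beta$ by $O_{\sigma,A}(\epsilon\ell_k)$. Also, the squared $\mathsf W_2$ distance between two centered Gaussians is at most the trace norm of the difference of their covariances.

Combine these facts with (11) and Lemmas C.2 and C.3. Using new seeds, we obtain a standard Gaussian $\zeta_k$, independent of the past and coupled to $\tilde E$, such that
$$\mathbb E\big[\,|L\tilde E-f_k(z_k)\zeta_k|^2\,;\ z_k\text{ alive}\big]\le\big(C\eta_0^2+o(1)\big)\ell_k. \tag{13}$$

Move each alive guide to $z_k+b_k(z_k)+f_k(z_k)\zeta_k$. Kill it if it leaves the ball of radius $A$. Then kill further guides at random, as few as possible, so that the law of the survivors is dominated by $\rho_{k+1}$. Finally, assign positions to the dead guides so that $z_{k+1}$ has law $\rho_{k+1}$. Dead guides stay dead.

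**Few guides die.** Before a move, the law of the alive guides is dominated by $\rho_k$. By Lemma C.4, the random killing at step $k$ has probability at most
$$o(1)\,\ell_k+C\,\mathsf d(\mu_k',\mu_{k+1})/\sigma .$$
These probabilities sum to $o(1)$.

Up to its death, a guide has expected total drift and expected quadratic variation at most $C\sum_k\ell_k\le C$. By Doob's and Markov's inequalities, it leaves the ball with probability at most $C/A$. Hence
$$\mathbb P(z_K\text{ is dead})\le C\eta_0+o(1). \tag{14}$$

**The program follows its guide.** At every width we have the identity
$$Y_{k+1}-Y_k=L\tilde E+\big(0,(\sqrt{s_k}\,\Xi^{(k)}_a\tilde\Delta)_a\big)+\big(0,(\sqrt{s_k}\,\Xi^{(k)}_a(\tilde x_k-x_{c_k}))_a\big).$$
Subtract the move of an alive guide. By (10), (13) and Lemma C.3, the difference is the sum of:

- a past-measurable term of size $o(1)\,\ell_k$;
- a martingale increment of mean square at most $(C\eta_0^2+o(1))\,\ell_k$;
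- a martingale increment of mean square at most $Cs_k\,\mathbb E|\tilde x_k-x_{c_k}|^2$, which vanishes in the first $p$ coordinates.

We first treat the first $p$ coordinates. The process $\tilde x_k$ is a martingale. By Lemma C.2, its increments have the same second moments as those of the chain, up to $o(1)\,\ell_k$. Thus
$$\mathbb E|\tilde x_k|^2=\int|x|^2d\mu_k+o(1). \tag{15}$$

Sum the first two error terms using (8). On the event that the guide is dead, use (14), (15) and Cauchy–Schwarz. This gives
$$\mathbb E|\tilde x_k-x_{c_k}|\le C\eta_0^{1/2}+o(1)$$
for every $k$.

Since $z_k\sim\rho_k$, we also have $\mathbb E|x_{c_k}|^2\ge\int|x|^2d\mu_k-C\eta_0-o(1)$. The variable $x_{c_k}$ is bounded, so
$$\mathbb E|\tilde x_k-x_{c_k}|^2=\mathbb E|\tilde x_k|^2-\mathbb E|x_{c_k}|^2-2\,\mathbb E\,x_{c_k}\!\cdot(\tilde x_k-x_{c_k})\le C\eta_0^{1/2}+o(1). \tag{16}$$

This controls the third error term. The second moments of $Y_K$ and $z_K$ are bounded by $C$. Summing all three terms and using (14) again, we get
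$$\mathbb E|Y_K-z_K|\le C\eta_0^{1/4}+o(1).$$

**Output.** Put $W=w_K/\sqrt{\tilde t_K}$, which is a Gaussian tuple. Complete its coefficient vector to an orthogonal matrix. This writes every $\Xi^{(j)}$ as a fixed linear combination of $W$ and further independent Gaussian tuples. Our construction is therefore a program of the kind allowed in the definition of $\mathcal T$.

Output $\operatorname{clip}(\tilde x_K)$. By (16), clipping changes $\tilde x_K$ by at most $C\eta_0^{1/4}+o(1)$ in $L^2$. It changes each $W_a\tilde x_K$ by at most three times as much. Since $|\tilde t_K-1|\le3R$ and $\mathsf d(\rho_K,\mu)\le C\sigma$, we conclude that
$$\mathsf d(\mu,\mathcal T)\le C\eta_0^{1/4}+o(1).$$
Choosing $\sigma,A,\epsilon,R$ in this order proves Proposition 4.3. ∎

## Appendix D. Proofs of the Remaining Results

**Proof of Corollary 2.6.** Append the columns $x^{p+1},\dots,x^{p'}$ to the output of $F$. The $\phi_j$ are Lipschitz and $\mathbb E\|W-W^{(\tau_n)}\|^2\to0$, so the enlarged algorithm is stable. We apply Theorem 2.4 with $p'$ in place of $p$.

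Let $\mathcal A\subseteq\mathcal P$ be the compact set of laws $\mu$ that satisfy all the equations $x^j=\phi_j(\cdots)$ almost surely and have $\int\psi\,d\mu\ge\mathrm{TP}(H)+\epsilon$. It suffices to show that $\mathcal A\cap\mathcal T$ is empty.

Suppose $\mu$ lies in both, and take programs whose limiting profiles approach $\mu$. Their outputs satisfy the equations with errors tending to 0 in mean, and hence in mean square, since the errors are bounded. Recompute the columns $j>p$ exactly from the first $p$ columns. By induction on $j$, this changes the profiles by amounts tending to 0. Hence $\mathrm{TP}(H)\ge\int\psi\,d\mu$, a contradiction. ∎

**Proof of Proposition 2.7.** In both parts, $P$ is a Hermite truncation of an algorithm, so $\mathbb E\|P\|_n^2\le p$. By (2), the mean squared error of truncating at degree $1/\tau$ is at most $\mathbb E\|F(W,\omega)-F(W^{(\tau)},\omega)\|_n^2$.

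*Part 1.* Take a program whose limiting profile is close to $\mu$. Going from its last line to its first, replace each nonlinearity by a Lipschitz function that is close to it in $L^2$ of the law of its arguments. At each stage the later lines are already Lipschitz, so by Fact 2.1 the output changes arbitrarily little. After a final clipping, the new output satisfies
$$\mathbb E\|F(W,\omega)-F(W^{(\tau)},\omega)\|_n^2=O(\tau)$$
uniformly in $n$. Take $\tau$ to be a small constant.

*Part 2.* Take a fine grid in $K_n$, with $e^{O_\epsilon(n)}$ points. Put $h(W,x)=\mathsf d(\mu(W,x),\mathcal A)$, and let $\nu_W(x)\propto e^{-\gamma nh(W,x)}$ on the grid. For a large constant $\gamma$, the mean of $h$ under $\nu_W$ is within $\epsilon/4$ of its minimum on the grid.

Let $F$ be the minimizer of $T_x/\nu_W(x)$, where the $T_x$ are independent standard exponential variables. Then $F$ has law $\nu_W$. The outputs for $W$ and $W'$ differ with probability at most
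$$2\|\nu_W-\nu_{W'}\|_{\rm TV}\le2\|\sqrt{\nu_W}-\sqrt{\nu_{W'}}\|_2 .$$

The function $h$ is $C$-Lipschitz in $W$ in Frobenius norm. So the gradient of the vector $\sqrt{\nu_W}$, with respect to the standardized entries $\sqrt n\,W$, has squared norm at most $C\gamma^2n$. By the Hermite expansion,
$$\mathbb E\|\sqrt{\nu_W}-\sqrt{\nu_{W^{(\tau)}}}\|_2^2\le C\gamma^2n\tau .$$
The mean squared truncation error is therefore at most $C\gamma\sqrt{n\tau}$. Take $\tau=c/n$ with $c$ a small constant. ∎
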